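# How Much Can Update Timing Gain under Concept Drift? Tight Bounds for Budgeted SGD with Strongly Convex Losses and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A model deployed under concept drift can often afford a gradient step in only a fraction $p$ of the rounds. Policies such as RCCDA choose these rounds by watching the loss. We determine how much this choice can gain for constant-step SGD with smooth strongly convex losses on $\mathbb R^d$, isotropic Gaussian gradient noise, and a minimizer moving at speed $v\le p$. We find the optimal worst-case long-run excess loss for every $d$, $v$ and $p$, up to factors independent of $v$ and $p$. For $p\le\sqrt v$, it is
$$(v/p)^{4/(2+\min\{d,4\})},$$
whereas optimally tuned periodic updating gives $(v/p)^{2/3}$. Timing therefore improves the exponent in dimensions one to three and in no others. The lower bound holds even for policies that know the whole drift in advance. The matching policy sees only the exact loss of the deployed model. For a steadily drifting Gaussian mean with $d\ge6$, $p\le1/2$ and $v/p\to0$, the best policy improves on tuned periodic updating by a fraction $\Theta(1/d)$.

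## 1 Introduction

Piaseczny, Shisher, Wang and Brinton [1] formulate drift adaptation as a scheduling problem. The learning rate is fixed. In each round an agent observes its loss and decides whether to pay for one stochastic gradient step. Their policy, RCCDA, compares a function of past losses with a price set by a virtual queue.

For smooth bounded losses, they bound the average squared gradient by a drift term of order $\sqrt\delta$ plus a noise term, where $\delta$ bounds the KL divergence between consecutive distributions. The noise term does not vanish with the drift. They also remark that, without a budget, it would be optimal to update in every round. They give no lower bound, so it is not known how far any policy is from the optimum.

**Fundamental Challenges.** A policy that watches the loss can do more than follow the drift. It can notice that the gradient noise has carried the model unusually close to the optimum, and stop there. The usual decomposition of tracking error into noise and lag [2] is then no longer a lower bound. Statistical lower bounds do not apply either, because exact loss values carry information that is absent from the training samples. We ask:

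***What is the smallest loss that any update schedule can reach under a given budget, and when is it much smaller than the loss of a well-tuned periodic schedule?***

**Contributions.** We answer this for smooth strongly convex losses, isotropic Gaussian noise, a constant step size and a constant update cost.

- **A tight trade-off at a given step size.** We identify the update rate needed to hold a given accuracy. The lower bound applies under steady drift to every policy that cannot see future noise (Theorem 5.1). Simple rules match it for step sizes up to half the inverse smoothness (Theorem 5.2). In particular, a threshold on the excess loss removes the noise floor, and always updating can be worse than optimal by an unbounded factor.
- **A critical dimension.** Optimizing the step size as well gives the optimal rate for all $d$ and $v\le p$ (Theorem 5.4). It is attained from exact loss values alone, even when the minimum loss is unknown and drifting. Timing can gain a polynomial factor if and only if $d\le3$.
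- **The gain in high dimension.** For a slowly and steadily drifting Gaussian mean, no policy improves on tuned periodic updating by more than a fraction $O(1/d)$. This order is attained when $p\le1/2$ (Theorem 5.5).

## 2 Related Work

**Tracking under Drift.** Cutler, Drusvyatskiy and Harchaoui [2] bound the tracking error of SGD with step size $\eta$ by $O(\eta+v^2/\eta^2)$, which is $O(v^{2/3})$ after tuning. Lower bounds for gradient-based tracking appear in [3, 4]. Closest to our question, Demidovich and Richtárik [5] prove matching bounds for drifting isotropic regression when optimizer calls may be skipped. Those bounds require the schedule to ignore the labels, and label-dependent policies are left open there. We treat schedules with arbitrary dependence on past data, in the setting where each update uses one fresh batch.

**Retraining Policies.** RCCDA [1] supplies our model and our question. Its experiments report larger gains over periodic updating under abrupt drift than under gradual drift. Dasari [6] finds empirically that periodic retraining can outperform reactive triggers. Neither work bounds the gain available to all policies.

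**Event-Triggered Sampling and Stopping.** For Brownian motion, threshold sampling beats periodic sampling by a constant factor [7, 8], and this factor decreases with the dimension [9]. There an update resets the error exactly. Here the update is itself the source of noise.

Our policies borrow two familiar ideas. Drawing candidates until a good one appears comes from bandits with infinitely many arms [10]. Stopping when successive losses are close is a standard heuristic, discussed in [11]. Our proofs use the classical Green-function and Poisson-equation methods for Markov chains.

## 3 Methodology

### 3.1 System Model

Let $f_0,f_1,\dots:\mathbb R^d\to\mathbb R$ be a deterministic sequence of population losses, with minimizers $\theta_t^*$ and minimum values $f_t^*$. The model starts at $\theta_0=\theta_0^*$. In round $t\ge1$ the agent observes the exact loss $\ell_t=f_t(\theta_{t-1})$, as in Algorithm 1 of [1]. It then picks $\pi_t\in\{0,1\}$ and sets
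$$\theta_t=\theta_{t-1}-\pi_t\,\eta\,\big(\nabla f_t(\theta_{t-1})+\xi_t\big),\qquad 0<\eta\le2. \tag{1}$$

Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$ and an independent random seed. We distinguish three classes of rules.

- A *policy* is any rule for which $\pi_t$ is $\mathcal F_{t-1}$-measurable. It may depend on the entire sequence $(f_t)$.
- A policy is *loss-only* if it uses only $\ell_1,\dots,\ell_t$ and the problem constants.
- A policy is *blind* if its schedule is independent of the noise. The Uniform and Periodic baselines of [1] are blind.

### 3.2 Problem Formulation

Write $X_t=\theta_t-\theta_t^*$ and
$$E_T=\frac1T\sum_{t=1}^T\mathbb E\|X_t\|^2,\qquad U_T=\frac1T\sum_{t=1}^T\mathbb E\pi_t,\qquad \mathcal E=\limsup_{T\to\infty}E_T .$$
A policy is *feasible* if $\limsup_T U_T\le p$. This is the sense in which Theorem 5.3 of [1] enforces the budget. We minimize $\mathcal E$ over feasible policies.

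Under Assumption 1 below, the excess loss $f_t(\theta_t)-f_t^*$ and the squared gradient $\|\nabla f_t(\theta_t)\|^2$ are both within constant factors of $\|X_t\|^2$. Our rates therefore hold for these criteria too.

## 4 Policy Design

**Idea and Overview.** SGD with step size $\eta$ fluctuates at distance about $\sqrt\eta$ from the optimum. Heuristically, there are two ways to stay within distance $r$.

The first is to take $\eta=r^2$. Keeping up with the drift then requires an update rate of $v/(\eta r)=vr^{-3}$.

The second is to take the larger step $\eta=r$ and wait for a lucky iterate. A fraction $(r/\sqrt\eta)^d=r^{d/2}$ of the iterates land within distance $r$, and each stays good for $r/v$ rounds. This requires an update rate of $vr^{-1-d/2}$, which is smaller exactly when $d<4$.

### 4.1 Two Simple Rules

The *periodic rule* updates at the times $\lceil k/p\rceil$, $k\ge1$.

The *level rule* with radius $r$ updates if and only if $\ell_t-f_t^*>(A_0r)^2/2$, where $A_0$ is the constant of Lemma C.1. This is the proportional part of the trigger implemented in [1], with the queue frozen and the running minimum replaced by $f_t^*$.

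### 4.2 Our Algorithm

The level rule needs $f_t^*$, which is usually unknown and drifts too. Loss increments can replace it. At distance $\rho$ from the optimum, a noisy step changes the loss by about $\eta\rho$. Several small increments in a row therefore indicate that the model is close.

> **Algorithm 1 (plateau rule with radius $r$).**
> Set $m=2d+6$, $\tau=A_1\eta r$ and $S=\lceil \eta^2/(vr)\rceil$. The constant $A_1$ is fixed in Appendix C.
>
> 1. While awake, update in every round.
> 2. Call the update in round $j$ *flat* if $|\ell_{j+1}-\ell_j|\le\tau$. This is known at the start of round $j+1$.
> 3. After $m$ flat updates in consecutive rounds, sleep (make no updates) for $S$ rounds. Then wake up.

## 5 Theoretical Analysis

We rescale $\theta$ and the loss so that the smoothness constant and the noise variance per coordinate both equal one.

**Assumption 1 (Curvature).** Each $f_t$ is $1$-smooth and $\mu$-strongly convex.

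**Assumption 2 (Gaussian Noise).** The $\xi_t$ are independent $N(0,I_d)$ vectors.

**Assumption 3 (Bounded Drift).** For a constant $B\ge1$ and all $t$ and $\theta$,
$$\|\theta_{t+1}^*-\theta_t^*\|\le v,\qquad |f_{t+1}(\theta)-f_t(\theta)|\le Bv\,(1+\|\theta-\theta_t^*\|^2).$$

Throughout, $0<v\le p\le1$, and $h=v/p$ is the drift per permitted update. The drift is *steady* if $\theta_t^*=\theta_0^*-tve_1$ for a unit vector $e_1$. Unless stated otherwise, positive constants $c,C$ depend only on $d,\mu,B$. In the lower bounds they depend only on $d$.

The basic example is the *Gaussian location model*, with sample loss $\frac12\|\theta-z\|^2$ and $z\sim N(\theta_t^*,I_d)$. Under steady drift it satisfies Assumptions 1–3 with $\mu=B=1$, and its KL drift is $\delta=v^2/2$. Thus $v$ plays the role of $\sqrt\delta$ in [1].

### 5.1 Analysis at a Given Step Size

Define
$$u_\eta(r)=\frac vr\Big(1+\frac\eta{r^2}\Big)^{d/2}n_\eta(r),\qquad n_\eta(r)=\min\Big\{1+\frac{r^2}{\eta^2},\ \frac1\eta\Big\}. \tag{2}$$

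**Theorem 5.1.** *Suppose Assumptions 1–2 hold and the drift is steady. If a feasible policy with step size $\eta\in(0,2]$ has $\mathcal E\le r^2$, then*
$$u_\eta(r)\le C\min\{p,\ r^2/\eta\}.$$
*Assumption 1 may be replaced by the weaker condition $\|\nabla f_t(\theta)\|\le\|\theta-\theta_t^*\|$.*

**Theorem 5.2.** *Suppose Assumptions 1–3 hold and $\eta\le1/2$. There are constants $c,C$ such that, if*
$$u_\eta(r)\le c\min\{p,\ r^2/\eta\},$$
*then each of the following is feasible and has $\mathcal E\le Cr^2$:*

1. *the periodic rule, when $r\ge\sqrt\eta$;*
2. *the level rule, when $r\le\sqrt\eta$;*
3. *the plateau rule, when $\eta\le r\le\sqrt\eta$.*

**Corollary 5.3.** *Suppose Assumptions 1–3 hold, the drift is steady, and $\eta\le1/2$ is fixed. Up to constants that also depend on $\eta$, the smallest error of a feasible policy is*
$$v^{2/(d+3)}+h^{2/(d+1)}.$$
*Every blind policy has $\mathcal E\ge d\eta/2$.*

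Both theorems rest on a potential that is a sum of Gaussians of growing width. For the lower bound, we center it slightly ahead of the moving optimum. The drift then lowers the potential whenever the model is accurate, and one update can restore very little of it. For the upper bound, we center it at the optimum. This shows that a policy which rarely updates near the optimum rarely updates at all. The proofs are in Appendices B–D.

**Discussion.** The quantity $u_\eta(r)$ is the update rate needed to hold accuracy $r$. It must fit within the budget $p$. It must also be at most of order $r^2/\eta$, because the model has squared error of order $\eta$ while it searches for a good iterate. The second constraint remains when $p=1$. In that case, as the drift slows, the optimal error tends to zero, while the error of always updating stays at least $d\eta/2$.

### 5.2 Analysis with a Tuned Step Size

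Define $\mathcal R_d$ as follows.

| Dimension | $\mathcal R_d$ | Order when $p=1$ | Order when $p\le\sqrt v$ |
|---|---|---|---|
| $d=1$ | $v^{4/5}+h^{4/3}$ | $v^{4/5}$ | $h^{4/3}$ |
| $d=2$ | $v^{2/3}+h$ | $v^{2/3}$ | $h$ |
| $d=3$ | $(vh)^{1/3}+h^{4/5}$ | $v^{2/3}$ | $h^{4/5}$ |
| $d\ge4$ | $h^{2/3}$ | $v^{2/3}$ | $h^{2/3}$ |

**Theorem 5.4.**

1. *Under Assumptions 1–2 and steady drift, every feasible policy with any $\eta\in(0,2]$ has $\mathcal E\ge c\mathcal R_d$. If the policy is blind, then $\mathcal E\ge ch^{2/3}$.*
2. *There are a step size and a loss-only policy, depending only on $d,\mu,B,v,p$, that are feasible and have $\mathcal E\le C\mathcal R_d$ whenever Assumptions 1–3 hold.*

For $d\ge4$, this leaves a possible gain by a factor depending on $d$. The next theorem determines its size in the location model.

**Theorem 5.5.** *Consider the Gaussian location model with steady drift and $d\ge6$. Let $\mathcal E^*$ be the infimum of $\mathcal E$ over all $\eta\in(0,2]$ and all feasible policies, and let $\mathcal P=3(dh/4)^{2/3}$. There are absolute constants $c_*,C_*>0$ such that the following hold as $h\to0$, with $d$ fixed and uniformly in $p$.*

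1. *The periodic rule with $\eta=(4h^2/d)^{1/3}$ has $\mathcal E\le(1+o(1))\mathcal P$.*
2. *$\mathcal E^*\ge(1-C_*/d-o(1))\,\mathcal P$.*
3. *If $p\le1/2$, then $\mathcal E^*\le(1-c_*/d+o(1))\,\mathcal P$.*

The proofs are in Appendices D and E.

**Discussion.** The lower bounds hold on a single instance that the policy knows in full. Better loss estimators, drift detectors or forecasts therefore cannot overcome them. In the setting of Theorem 5.5, a trigger can gain substantially over periodic updating in high dimension only if the periodic baseline has a poorly tuned step size.

In the other direction, the rate $v^{4/5}$ for $d=1$ is below the statistical limit $v^{2/3}$ for estimation from noisy samples [5]. This is possible because the exact loss is additional information.

## 6 Conclusion and Limitations

For strongly convex losses with Gaussian noise, we determined the optimal order of the scheduling objective of [1]. Timing can change the tuned rate below dimension four. For a steadily drifting Gaussian mean in high dimension, it is worth a fraction $\Theta(1/d)$.

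Our assumptions differ from those of [1], which allows nonconvex losses and general noise but requires bounded losses. Our upper bounds do not replace theirs in that class. We also use exact loss values, a known drift bound, and a budget imposed on the long-run expected update rate, so bursts of updates are allowed. The lower bounds concern steady drift and do not limit the gains available when the drift speed varies. We have not analyzed RCCDA together with its virtual queue.

# Appendix

## A Preliminaries

Let $\mathbb B_R$ be the closed ball of radius $R$ about the origin. Put
$$Y_t=\theta_{t-1}-\theta_t^*,\qquad G_t(y)=\nabla f_t(\theta_t^*+y),\qquad P_t\phi(y)=\mathbb E\,\phi\big(y-\eta G_t(y)-\eta\xi\big),$$
where $\xi\sim N(0,I_d)$. Then $\|Y_t-X_{t-1}\|\le v$, and $Y_t=X_{t-1}+ve_1$ under steady drift.

Both $\pi_t$ and $Y_t$ are $\mathcal F_{t-1}$-measurable. So for every $\phi$ of polynomial growth,
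$$\mathbb E\phi(X_T)-\phi(0)=\sum_{t=1}^T\mathbb E\big[\phi(Y_t)-\phi(X_{t-1})\big]+\sum_{t=1}^T\mathbb E\big[\pi_t\,(P_t\phi-\phi)(Y_t)\big]. \tag{3}$$

For a fixed horizon $T$, define the *update measure*
$$\nu(\psi)=\frac1T\sum_{t=1}^T\mathbb E[\pi_t\psi(Y_t)].$$
Its total mass is $U_T$.

Assumption 1 gives $\|G_t(y)\|^2\le\langle y,G_t(y)\rangle$ and $\langle y,G_t(y)\rangle\ge\mu\|y\|^2$. Hence, for $\eta\le1$,
$$\|y-\eta G_t(y)\|^2\le(1-\mu\eta)\|y\|^2. \tag{4}$$

If $r^2\ge\eta$, then $n_\eta(r)=1/\eta$ and $u_\eta(r)\asymp v/(\eta r)$. If $r^2\le\eta$, then $n_\eta(r)\ge\max\{1/2,\ r^2/\eta^2\}$, and therefore
$$u_\eta(r)\ge\Big(\frac{\eta}{r^2}\Big)^{d/2}\frac{vr}{\eta^2},\qquad u_\eta(r)\asymp\Big(\frac{\eta}{r^2}\Big)^{d/2}w,\qquad\text{where } w:=\frac vr+\frac{vr}{\eta^2}. \tag{5}$$

Finally, let $g_s(x)=s^{-d/2}\exp(-\|x\|^2/2s)$. Gaussian convolution gives $\mathbb Eg_s(x-\eta\xi)=g_{s+\eta^2}(x)$.

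**Lemma A.1.** *If $s_k\ge r^2+k\eta^2$ for $0\le k<K$, then for all $x$,*
$$\sum_{k<K}\|\nabla g_{s_k}(x)\|\le Cr^{-d-1}\min\{K,\ 1+r^2/\eta^2\}.$$

*Proof.* Since $e^{-a/2}\le C(1+a)^{-d/2-1}$ for $a\ge0$, we have $\|\nabla g_s(x)\|\le C\|x\|(s+\|x\|^2)^{-d/2-1}$. Put $\rho^2=r^2+\|x\|^2$. The $k$th term is at most $C\rho(\rho^2+k\eta^2)^{-d/2-1}\le Cr^{-d-1}$, which gives the bound with $K$. Comparison with an integral bounds the sum by $C(\rho^{-d-1}+\rho^{1-d}/\eta^2)$. This gives the other bound because $\rho\ge r$. ∎

## B Lower Bound: Proof of Theorem 5.1

We use only $\|G_t(y)\|\le\|y\|$ and Assumption 2.

**Step 1: $v\le4r$.** If $\pi_t=0$ or $\eta\le1/2$, then $\mathbb E[\|X_t\|^2\mid\mathcal F_{t-1}]\ge\|Y_t\|^2/4$. Otherwise this conditional expectation is at least $d\eta^2\ge v^2/4$. Also $\|Y_t\|^2+\|X_{t-1}\|^2\ge v^2/2$. Hence
$$\mathbb E\|X_t\|^2+\mathbb E\|X_{t-1}\|^2\ge v^2/8,$$
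and so $r^2\ge v^2/16$.

**Step 2: a potential that updates barely increase.** Let $R=Ar$, with $A\ge4$ chosen below. The constants in (6) and (7) will not depend on $A$.

Suppose first that $\eta\le1/6$. Set
$$K=\lceil1/\eta\rceil,\qquad s_0=R^2,\qquad s_{k+1}=\frac{s_k+\eta^2}{1-3\eta},\qquad \gamma=e^{9\eta/2}(1-3\eta)^{-d/2},$$
and define
$$\phi(x)=\sum_{k<K}\gamma^kg_{s_k}(x+3Re_1).$$
For $k\le K$ we have $1\le\gamma^k\le C$ and $R^2+k\eta^2\le s_k\le C(R^2+k\eta^2)$.

Write $z=x+3Re_1$. Since $\|G_t(x)\|\le\|z\|+3R$,
$$\|z-\eta G_t(x)\|^2\ge\|z\|^2-2\eta\|z\|(\|z\|+3R)\ge(1-3\eta)\|z\|^2-9\eta R^2 .$$
Because $s_k\ge R^2$, it follows that $g_{s_k+\eta^2}(z-\eta G_t(x))\le\gamma g_{s_{k+1}}(z)$. The sum telescopes to $P_t\phi-\phi\le\gamma^Ks_K^{-d/2}$, and so
$$P_t\phi-\phi\le C(R^2+\eta)^{-d/2}. \tag{6}$$

If $\eta>1/6$, take $K=1$ and $\phi(x)=g_{R^2}(x+3Re_1)$. Then $P_t\phi\le(R^2+\eta^2)^{-d/2}$, so (6) holds again. In both cases $K\asymp1/\eta$.

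**Step 3: the drift decreases the potential.** If $\|x\|\le2R$, then $\langle z,e_1\rangle\ge R$ and $\|z\|\le5R$. Thus $-\partial_{e_1}g_s(z)\ge e^{-25/2}Rs^{-d/2-1}$ for all $s\ge R^2$. Let $\Lambda=R^{-d-1}n_\eta(R)$. Keeping only the terms with $k\le R^2/\eta^2$ gives the first bound below, and Lemma A.1 gives the second:
$$-\partial_{e_1}\phi\ge c_1\Lambda\ \text{ on }\mathbb B_{2R},\qquad\|\nabla\phi\|\le C_1\Lambda\ \text{ everywhere}. \tag{7}$$

By Step 1, $v\le R$. So $\phi(X_{t-1})-\phi(Y_t)$ is at least $c_1v\Lambda$ when $\|X_{t-1}\|\le R$, and it is always at least $-C_1v\Lambda$. By Markov's inequality, the time average of $\Pr(\|X_{t-1}\|>R)$ has upper limit at most $A^{-2}$.

Choose $A$ so that $(c_1+C_1)A^{-2}\le c_1/2$. Divide (3) by $T$, and use (6) and the boundedness of $\phi$. This gives
$$\liminf_TU_T\ge cv\Lambda(R^2+\eta)^{d/2}=c\,u_\eta(R)\ge cA^{-d-1}u_\eta(r). \tag{8}$$
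Feasibility now gives $u_\eta(r)\le Cp$.

**Step 4: the error incurred while updating.** For $\phi=\|\cdot\|^2$ we have
$$(P_t\phi-\phi)(y)\ge d\eta^2-2\eta\|y\|^2,\qquad \phi(Y_t)-\phi(X_{t-1})\ge-2v\|X_{t-1}\|.$$
So (3) gives
$$d\eta^2U_T\le\frac{\mathbb E\|X_T\|^2}T+2v\sqrt{E_T}+2\eta\big(\sqrt{E_T}+v\big)^2 .$$
Since $\mathcal E<\infty$, the sequence $\mathbb E\|X_T\|^2$ has a bounded subsequence. Passing to the limit along it, and using (8) and Step 1,
$$u_\eta(r)\le C\big(vr/\eta^2+r^2/\eta\big).$$
If $r^2\le c_0\eta$ for a small enough constant $c_0$, then (5) lets us absorb the first term into the left side. Otherwise $u_\eta(r)\le Cp\le Cr^2/(c_0\eta)$. In both cases $u_\eta(r)\le Cr^2/\eta$. ∎

## C Upper Bounds: Proof of Theorem 5.2

Throughout this appendix, Assumptions 1–3 hold and $\eta\le1/2$.

### C.1 The Periodic Rule

The minimizer moves at most $2h$ between updates. By (4), the mean squared error $a_k$ just after the $k$th update satisfies
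$$a_k\le(1-\mu\eta)(\sqrt{a_{k-1}}+2h)^2+d\eta^2\le(1-\mu\eta/2)a_{k-1}+Ch^2/\eta+d\eta^2 .$$
As in [2], this gives
$$\mathcal E\le C(\eta+h^2/\eta^2). \tag{9}$$
If $r\ge\sqrt\eta$ and $u_\eta(r)\le p$, then $h/\eta\le r$. This proves part 1.

### C.2 Two Lemmas for Arbitrary Policies

**Lemma C.1.** *There is $A_0=A_0(d)\ge1$ such that, for every policy, every horizon, every $r>0$ and every $R\ge\max\{r,\eta\}$,*
$$\nu(\mathbb B_R)\le C(R/r)^d\,\big[\nu(\mathbb B_{A_0r})+w\big].$$

*Proof.* Suppose $\phi$ is Lipschitz, is maximal at $0$, and satisfies $P_t\phi-\phi\ge\psi$ for all $t$. Then (3) gives
$$\nu(\psi)\le v\operatorname{Lip}(\phi). \tag{10}$$

*Case $r\ge\eta$.* Let $s_k=r^2+k\eta^2$. By (4), $P_tg_{s_k}\ge g_{s_{k+1}}$. Apply (10) to $\phi=\sum_{k<K}g_{s_k}$ and use Lemma A.1. For every $K$,
$$\nu(g_{s_K})\le\nu(g_{s_0})+Cr^{-d}w .$$
Pick $j$ with $s_j\in[2r^2,3r^2]$. Then $g_{s_0}(x)/g_{s_j}(x)\le3^{d/2}\exp(-\|x\|^2/4r^2)$. Choose $A_0$ so that this is at most $1/2$ outside $\mathbb B_{A_0r}$. The finite number $M=\sup_K\nu(g_{s_K})$ then satisfies
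$$M\le M/2+r^{-d}\nu(\mathbb B_{A_0r})+Cr^{-d}w .$$
Finally, pick $s_K\in[R^2,2R^2]$. Since $g_{s_K}\ge cR^{-d}$ on $\mathbb B_R$, the claim follows.

*Case $r<\eta$.* Let $\phi(x)=(1-\|x\|/r)_+$. By (4) and the formula for the Gaussian density, $P_t\phi\ge c(r/\eta)^d$ on $\mathbb B_{A_0\eta}$. So (10) gives
$$\nu(\mathbb B_{A_0\eta})\le C(\eta/r)^d\,[\nu(\mathbb B_r)+v/r].$$
Substitute this into the first case with radius $\eta$, for which the additive term is $2v/\eta\le2v/r$. ∎

**Lemma C.2.** *Let $r\le\sqrt\eta$ and $u:=u_\eta(r)\le r^2/\eta$. Suppose that a policy satisfies, at horizon $T$,*
$$\text{(i)}\quad\nu(\mathbb B_{A_0r})\le C'w,\qquad\qquad\text{(ii)}\quad\frac1T\sum_{t\le T}\mathbb E\big[(1-\pi_t)\|X_t\|^2\big]\le C'r^2 .$$
*Then $U_T\le Cu$ and $E_T\le Cr^2$, where $C$ may also depend on $C'$.*

*Proof.* By (5) and the hypotheses,
$$vr/\eta^2\le u\le r^2/\eta\le1,\qquad\text{and in particular}\qquad v\le\eta r. \tag{11}$$
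Let $W=\nu(\|\cdot\|^2)$ and $\kappa=1+\sqrt{E_T}/r$. Applying (3) and (4) to $\|\cdot\|^2$ gives
$$\mu\eta W\le d\eta^2U_T+2v\sqrt{E_T}+v^2 .$$
By (11), it follows that $W\le C\eta(U_T+u\kappa)$.

For $A\ge1$, Markov's inequality, Lemma C.1, (i) and (5) give
$$U_T\le\nu(\mathbb B_{A\sqrt\eta})+\frac W{A^2\eta}\le CA^du+CA^{-2}(U_T+u\kappa).$$
Taking $A$ to be a large constant yields $U_T\le Cu\kappa$, and hence $W\le Cr^2\kappa$. By (ii) and (4),
$$E_T\le C'r^2+W+d\eta^2U_T\le Cr^2\kappa .$$
Thus $(\kappa-1)^2\le C\kappa$, so $\kappa\le C$. ∎

It remains to verify (i) and (ii) for each rule and all large $T$, under the hypotheses on $r$ and $u$ in Lemma C.2. Feasibility then follows by taking the constant $c$ in Theorem 5.2 small enough.

### C.3 The Level Rule

By smoothness, an update occurs only when $\|Y_t\|>A_0r$. So the left side of (i) is zero. In rounds without an update, strong convexity gives $\|X_t\|^2\le A_0^2r^2/\mu$, which implies (ii). This proves part 2.

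### C.4 The Plateau Rule

Here $\eta\le r\le\sqrt\eta$. By (11),
$$v\le\eta r,\qquad vS\le2r,\qquad 1/S\le w\le4/S .$$
Let $T\ge\max\{S,m\}$.

**Condition (i).** Suppose $\pi_t=1$ and $\|Y_t\|\le A_0r$. With conditional probability at least $c$, we have $\|\xi_j\|\le1$ for all $t\le j<t+m$. On this event, (4) gives $\|Y_j\|,\|X_j\|\le Cr$ for these $j$, and each update among them moves the model by at most $C\eta$. So each such update satisfies
$$|\ell_{j+1}-\ell_j|\le|f_{j+1}(\theta_j)-f_j(\theta_j)|+|f_j(\theta_j)-f_j(\theta_{j-1})|\le Cv+C\eta r\le A_1\eta r .$$
The last inequality defines $A_1$, which depends only on $d$ and $B$.

All these updates are therefore flat, and a sleep begins in $(t,t+m]$. At most $1+(T+m)/S\le3T/S$ sleeps begin by time $T+m$. Each is counted for at most $m$ values of $t$. Hence $\nu(\mathbb B_{A_0r})\le C/S\le Cw$.

**False plateaus are rare.** Let $F_t$ be the event that rounds $t,\dots,t+m-1$ are all flat updates. We claim that
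$$\Pr(F_t\mid\mathcal F_{t-1})\le C\pi_t\,(1+\|Y_t\|/r)^{-m}. \tag{12}$$

Consider an update in a round $j$ with $\|Y_j\|\ge a\ge8v$. Let $\bar\theta=\theta_{j-1}-\eta\nabla f_j(\theta_{j-1})$. Since $\eta\le1/2$,
$$\|\bar\theta-\theta_{j+1}^*\|\ge a/2-v\ge3a/8,\qquad\text{so}\qquad\|\nabla f_{j+1}(\bar\theta)\|\ge3\mu a/8 .$$
On the ball of radius $\mu a/8$ about $\bar\theta$, the derivative of $f_{j+1}$ in the direction of this gradient is at least $\mu a/4$. Hence, on each chord in that direction, the points where $|f_{j+1}-\ell_j|\le\tau$ form an interval of length at most $8\tau/(\mu a)$.

Now $\ell_{j+1}=f_{j+1}(\bar\theta-\eta\xi_j)$, and $\ell_j$ is $\mathcal F_{j-1}$-measurable. Conditioning on the components of $\xi_j$ orthogonal to the chords gives
$$\Pr\big(\text{the update is flat and }\eta\|\xi_j\|\le\mu a/8\ \big|\ \mathcal F_{j-1}\big)\le\frac{8\tau}{\mu a\eta}=\frac{Cr}a .$$
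Moreover, $\eta\|\xi_j\|\le\mu a/8$ implies $\|Y_{j+1}\|\ge a/4$.

Let $\rho=\|Y_t\|$. If $\rho\ge8\cdot4^mr$, apply these two facts successively with $a=4^{-(j-t)}\rho$. This gives
$$\Pr(F_t\mid\mathcal F_{t-1})\le C(r/\rho)^m+m\Pr\big(\eta\|\xi\|>\mu4^{-m}\rho/8\big)\le C(r/\rho)^m .$$
The last step uses Markov's inequality for $\|\xi\|^m$ and $\eta\le r$. For smaller $\rho$, or when $\pi_t=0$, (12) is trivial.

**Condition (ii).** Every sleep begins at a time $t+m$ for which $F_t$ occurs. Throughout that sleep, the distance to the minimizer is at most
$$D_t=\|Y_t\|+(m+S)v+\eta\sum_{j=t}^{t+m-1}\|\xi_j\|.$$
We have $\mathbb E[D_t^4\mid\mathcal F_{t-1}]\le C(r+\|Y_t\|)^4$. By Cauchy–Schwarz, (12) and $m/2=d+3$, the left side of (ii) is at most
$$\frac ST\sum_{t\le T}\mathbb E[\mathbf 1_{F_t}D_t^2]\le CSr^2\,\nu\big((1+\|\cdot\|/r)^{-d-1}\big).$$
Lemma C.1 and (i) give $\nu(\mathbb B_{2^ir})\le C2^{id}w$ for all $i\ge0$. Summing over dyadic shells bounds the last display by $CSr^2w\le Cr^2$. This proves part 3. ∎

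## D Rates: Proofs of Corollary 5.3 and Theorem 5.4

**Blind policies.** Condition on the schedule, and run two copies $\theta_t,\theta_t'$ of (1) with independent noise. By smoothness, an update changes $\Delta=\mathbb E\|\theta_t-\theta_t'\|^2$ to at least $(1-\eta)_+^2\Delta+2d\eta^2$.

If there are infinitely many updates, then $\liminf\Delta\ge d\eta$. Since $\Delta$ is twice the total variance, $\mathbb E\|X_t\|^2\ge\Delta/2$. If there are finitely many updates, the error diverges under steady drift. By Fatou's lemma, every blind policy has
$$\mathcal E\ge d\eta/2. \tag{13}$$

**Proof of Corollary 5.3.** For fixed $\eta$ and $r\le1$, we have $u_\eta(r)\asymp vr^{-d-1}$. Take $r^2=\mathcal E$. If $r\le1$, Theorem 5.1 gives $r^{d+1}\ge ch$ and $r^{d+3}\ge cv$. If $r>1$, the lower bound is trivial.

For the upper bound, let $r^2$ be a large constant times the stated rate. If $r\le\sqrt\eta$, use the level rule and Theorem 5.2. Otherwise $r$ is bounded below and (9) suffices. The statement on blind policies is (13). ∎

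**Proof of Theorem 5.4, part 1.** We may assume $r^2:=\mathcal E$ is finite.

If $\eta\le r^2$, then $u_\eta(r)\ge vr^{-3}$. Theorem 5.1 gives $r^2\ge ch^{2/3}$, and $h^{2/3}\ge\mathcal R_d/2$ because $v\le h\le1$. For a blind policy, (13) lets us apply this case with $r^2=2\mathcal E$.

Now let $\eta>r^2$. For $0\le a\le2$ we have $n_\eta(r)\ge\frac12(r/\eta)^a$. So for $0\le b\le d/2$,
$$u_\eta(r)\ge\tfrac12\,v\,\eta^{b-a}r^{a-2b-1}. \tag{14}$$
We combine this with Theorem 5.1 in three ways.

- Take $a=b=\min\{d,4\}/2$ and use $u_\eta(r)\le Cp$. This gives $r^2\ge ch^{4/(2+\min\{d,4\})}$.
- For $d\le2$, take $b=d/2$, $a=b+1$ and use $u_\eta(r)\le Cr^2/\eta$. This gives $r^2\ge cv^{4/(d+4)}$.
- For $d=3$, take $a=2$, $b=3/2$ and use the geometric mean $u_\eta(r)\le Cr\sqrt{p/\eta}$. This gives $r^6\ge cvh$.

Together these show $r^2\ge c\mathcal R_d$.

**Proof of Theorem 5.4, part 2.** Let $r^2=A\mathcal R_d$ for a large constant $A$. If $d\ge4$ or $r>1/2$, use the periodic rule with $\eta=h^{2/3}/2$. By (9), its error is at most $Ch^{2/3}$, which suffices in both cases.

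Otherwise use the plateau rule with the following step size. In each case $\eta\le r\le\sqrt\eta$ and $\eta\le1/2$.

- For $d\le2$, take $\eta=r$. For large $A$,
$$u_\eta(r)\le Cvr^{-1-d/2}\le c\min\{p,r\}.$$
- For $d=3$, take $\eta=\min\{r,r^2/p\}$, so that $r^2/\eta\ge p$. For large $A$,
$$u_\eta(r)\le Cv\eta^{-1/2}r^{-2}=Cv\max\{r^{-5/2},\ p^{1/2}r^{-3}\}\le cp .$$

Theorem 5.2 completes the proof. ∎

## E High Dimension: Proof of Theorem 5.5

In this model, an update maps the error $x$ to $(1-\eta)x-\eta\xi$. The constants hidden in $O(\cdot)$ and $o(\cdot)$ may depend on $d$.

### E.1 The Periodic Rule

Let $t_k=\lceil k/p\rceil$. After the $k$th update, the mean error has norm
$$v\sum_{j=1}^k(1-\eta)^{k-j+1}(t_j-t_{j-1}).$$
Since $t_j-j/p\in[0,1)$, summation by parts bounds this by $h/\eta+v$. It grows by at most $2h$ before the next update. The total variance is at most $d\eta/(2-\eta)$. For $\eta=(4h^2/d)^{1/3}$,
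$$h^2/\eta^2=\mathcal P/3,\qquad d\eta/2=2\mathcal P/3. \tag{15}$$
This proves part 1.

### E.2 The Lower Bound

It suffices to consider a sequence of instances, step sizes and feasible policies with $h\to0$ and $\mathcal E\le\mathcal P$. By Theorem 5.4, $\mathcal E\asymp h^{2/3}$. Put
$$s=2\mathcal E/3,\qquad\alpha=\eta/s .$$

The ratio $\alpha$ is bounded. Indeed, if $\eta>r^2:=\mathcal E$, then Theorem 5.1 and (14) with $a=2$, $b=d/2$ give $(\eta/r^2)^{d/2-2}\le Cr^3/h\le C$. In particular, $\eta\to0$.

Write the error as $\sqrt s\,(y,z)$, where $y\in\mathbb R$ is the coordinate along $e_1$ and $z\in\mathbb R^{d-1}$. The drift adds $\epsilon=v/\sqrt s=o(1)$ to $y$. An update maps $(y,z)$ to $(1-\eta)(y,z)-\sqrt{\alpha\eta}\,\xi$. Use the bounded potential
$$\phi(y,z)=H(y)e^{-\|z\|^2},\qquad H(y)=\int_{1/\sqrt2}^ye^{-t^2}\,dt .$$

**Effect of the drift.** Since $|H''|\le1$, each round's drift raises $\phi$ by at least $\epsilon(e^{-y^2-\|z\|^2}-\epsilon)$. By Jensen's inequality and the choice of $s$, the time average of the expected increase has lower limit at least $\epsilon(e^{-3/2}-\epsilon)$.

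**Effect of an update.** The update acts independently on the two factors of $\phi$. Each factor is bounded, and its derivatives of every positive order decay rapidly. Taylor expansion therefore gives, uniformly in $(y,z)$,
$$P_t\phi-\phi=\eta\big(-y\,\partial_y-z\cdot\nabla_z+\tfrac\alpha2\Delta\big)\phi+O(\eta^2),$$
where $\Delta$ is the Laplacian. With $D(z)=2(1+\alpha)\|z\|^2-\alpha(d-1)$, this reads
$$\phi-P_t\phi=\eta\,e^{-\|z\|^2}\big[(1+\alpha)ye^{-y^2}-H(y)D(z)\big]+O(\eta^2).$$

The function $ye^{-y^2}$ has a unique global maximum $\beta=(2e)^{-1/2}$. It is attained at $y=1/\sqrt2$ and is nondegenerate. The ratio $(\beta-ye^{-y^2})/H(y)^2$ is positive elsewhere, and it has positive limits at $1/\sqrt2$ and at $\pm\infty$. Hence
$$ye^{-y^2}\le\beta-c_2H(y)^2$$
for an absolute constant $c_2>0$. Completing the square in $H$ gives
$$\phi-P_t\phi\le\eta\Psi(z)+O(\eta^2),\qquad\Psi(z)=e^{-\|z\|^2}\Big[(1+\alpha)\beta+\frac{D(z)^2}{4c_2(1+\alpha)}\Big].$$

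**Averaging over updates.** The drift does not change $z$. Updates move it by an autoregressive kernel $Q$ with stationary law $N(0,\frac{\alpha}{2-\eta}I_{d-1})$. Let $\bar\Psi$ be the stationary mean of $\Psi$.

The function $\Psi$ is Lipschitz, and $Q$ contracts Lipschitz constants by the factor $1-\eta$. So $J=\sum_{j\ge0}(Q^j\Psi-\bar\Psi)$ converges, is Lipschitz, and satisfies $J-QJ=\Psi-\bar\Psi$. Apply (3) to $J$. Since $\mathbb E\|X_T\|^2\le TE_T=O(T)$, we get
$$\nu(\Psi)-\bar\Psi U_T\to0\qquad(T\to\infty).$$

Now (3) applied to $\phi$ gives $\epsilon(e^{-3/2}-\epsilon)\le p\eta(\bar\Psi+O(\eta))$. Dividing by $ps$,
$$e^{-3/2}\,h\,s^{-3/2}\le\alpha\bar\Psi+o(1). \tag{16}$$

**Evaluating $\bar\Psi$.** Up to an error $o(1)$, we may take $z\sim N(0,\frac\alpha2I_{d-1})$. Then $\mathbb Ee^{-\|z\|^2}=(1+\alpha)^{-(d-1)/2}$. Under the law tilted by $e^{-\|z\|^2}$, the variable $D(z)$ is distributed as $\alpha(\chi^2_{d-1}-(d-1))$. Its second moment is $2(d-1)\alpha^2$.

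With $\omega=\alpha/(1+\alpha)$ and $q=(d-5)/2$, we obtain
$$\alpha\bar\Psi=\Big(\beta\omega+\frac{d-1}{2c_2}\,\omega^3\Big)(1-\omega)^q+o(1).$$
Since $\omega^k(1-\omega)^q\le(k/eq)^k$, the main term is at most
$$\frac\beta{eq}+\frac{d-1}{2c_2}\Big(\frac3{eq}\Big)^3\le\frac{2\beta}{ed}\Big(1+\frac{C_*}d\Big)$$
for all $d\ge6$ and an absolute constant $C_*$. Substituting in (16),
$$s^{3/2}\ge(1-o(1))\,\frac{dh}{\sqrt2}\Big(1+\frac{C_*}d\Big)^{-1}.$$
Finally, $\mathcal E=\frac32s$ and $\frac32(dh/\sqrt2)^{2/3}=\mathcal P$. This proves part 2.

### E.3 A Policy that Gains Order $1/d$

Take $\eta$ as in part 1, and let $\varsigma^2=\eta/(2-\eta)$. Let $Z_k$ be the component of the error orthogonal to $e_1$ just after the $k$th update. It is an autoregressive chain with stationary law $N(0,\varsigma^2I_{d-1})$. Let $\zeta_k=1$ if $\|Z_k\|^2$ exceeds its stationary median, and $\zeta_k=-1$ otherwise.

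Fix $a\in(0,1/2]$. The policy makes its next update $N_k$ rounds after the $k$th, where $N_k$ is an unbiased random rounding of $(1-a\zeta_k)/p$ to an adjacent integer. Since $p\le1/2$, we have $N_k\ge1$.

The error along $e_1$ after the $k$th update is $\Gamma_k+\lambda_k$. Here $\Gamma_k$ is an independent centered Gaussian autoregressive chain with stationary variance $\varsigma^2$, and
$$\lambda_k=v\sum_{j<k}(1-\eta)^{k-j}N_j .$$
The variables $N_k$ and $\lambda_k$ are bounded, and the Gaussian chains have bounded moments of all orders. By the ergodic theorem and uniform integrability, we may compute the limits of $U_T$ and $E_T$ in the stationary regime. There $\mathbb EN_k=1/p$, so the policy is feasible.

Let $\bar\zeta_k=\eta\sum_{i\ge0}(1-\eta)^i\zeta_{k-1-i}$. It lies in $[-1,1]$ and has mean zero. The rounding errors are martingale differences bounded by one. Hence $\lambda_k-(h/\eta)(1-a\bar\zeta_k)$ has $L^2$ norm $O(h+v/\sqrt\eta)=o(h/\eta)$. The drift during one wait is $O(h)$. Weighting each iterate by the time for which it is held gives
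$$\mathcal E=d\varsigma^2-a\,\mathbb E\big[\zeta_k\|Z_k\|^2\big]+\frac{h^2}{\eta^2}\Big(\mathbb E\big[(1-a\zeta_k)(1-a\bar\zeta_k)^2\big]+o(1)\Big).$$

In the last expectation, the terms linear in $a$ vanish, so it is at most $1+4a^2$. The first expectation equals $\varsigma^2$ times the mean absolute deviation of $\chi^2_{d-1}$ from its median. The density of $\chi_{d-1}^2$ is at most an absolute constant times $d^{-1/2}$. So this deviation is at least $c_3\sqrt d$ for an absolute constant $c_3\in(0,1]$. By (15),
$$\frac{\mathcal E}{\mathcal P}\le1-\frac{2c_3a}{3\sqrt d}+\frac43a^2+o(1).$$
Taking $a=c_3/(4\sqrt d)$ proves part 3 with $c_*=c_3^2/12$. ∎
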